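# The Limits of Mode Preselection in Network Revenue Management with Multiple Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a company that sells multi-mode products and must assign each accepted request to a resource bundle immediately. Demand is independent over time, and a mode uses at most $L$ resources. We ask how much of the maximum expected revenue survives if only $K$ modes per product and period, chosen before sales start, may be used. In matching problems that are solved in hindsight, a bounded number of alternatives is known to be nearly as good as all of them. We show that this principle fails for the dynamic program. For every $K$, there are unit-capacity instances in which any preselection retains only a fraction $O(L^{-c})$ of the revenue, where $c>0$ is an absolute constant. A single mode already guarantees $1/(4L)$. The obstruction is the ratio $\rho$ of the highest to the lowest fare. For fixed $L$, our instances have $\rho$ polynomial in $K$. Conversely, every instance has a preselection of at most $(2\rho/\varepsilon)^{C(L)}$ modes per product and period that retains a fraction $1-\varepsilon$. For fixed $\varepsilon$ and sufficiently large fixed $L$, the number of modes needed in the worst case is therefore $\rho^{\Theta(1)}$. The upper bound is an existence result.

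*Key words:* network revenue management, multiple operational modes, limited flexibility, product design, sparsification

## 1. Introduction and Literature Review

Freight forwarders, cargo airlines, and tour operators can often serve one request with many different resource bundles. Gallego and Phillips (2004) introduced such flexible products into revenue management. Gallego *et al.* (2004) and Zhu and Topaloglu (2024) study networks in which the assignment can be postponed. Gönsch and Steinhardt (2013) and Sayah (2015) require it at the time of acceptance.

Sayah (2015) calls the bundles operational modes and permits arbitrary mode sets. He measures the complexity of an instance by the size of its largest mode set and observes that his cutting plane method slows down as this size grows. Since the modes may be all on-time routes through a transportation network, the size can be enormous. This raises a question of product design: how many modes does the dynamic program need?

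The literature on limited flexibility suggests that a few will do. Jordan and Graves (1995) and Chen *et al.* (2015) show that sparse production networks come close to fully flexible ones. Asadpour *et al.* (2020) obtain a conclusion of this kind for online allocation on a long chain.

The closest results for arbitrary networks concern stochastic matching. A subgraph of bounded degree preserves a fraction $1-\varepsilon$ of the expected maximum matching (Behnezhad *et al.*, 2020). This remains true with arbitrary weights, and the degree does not depend on them (Behnezhad and Derakhshan, 2020). Azarmehr *et al.* (2025) and Behnezhad (2026) improve the degree bounds. Ahmadian *et al.* (2026a,b) study bipartite matching in which each arriving request keeps a short list of resources. In these models, the matching is computed after the uncertainty has been resolved.

We show that the answer changes when decisions are made upon arrival. Let each mode use at most $L$ resources, and let demand be independent over time. Our main result is that no fixed number of preselected modes guarantees more than a fraction $O(L^{-c})$ of the optimal revenue. The instances have unit capacities, and their optimal policy serves every request. The construction forces many cheap requests to agree on one global label, which has to reflect the outcomes of a few expensive requests.

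Our second result shows that widely spread fares are necessary for this failure. If the fares differ by a factor of at most $\rho$, then a number of modes polynomial in $\rho/\varepsilon$ suffices for fixed $L$. This holds for any network, capacities, and horizon, provided that the preselected modes may depend on the period. For large fixed $L$, the two results determine the dependence on $\rho$ up to the exponent.

Section 2 states the model. Section 3 constructs the hard instances, and Section 4 treats bounded fare ratios. The bounds are compared in Section 5, and Section 6 concludes. Borrowed techniques are credited where they are used.

## 2. Problem Formulation

We use the model of Sayah (2015). Resource $i\in\mathcal I$ has integer capacity $c_i$. A mode $o$ consumes one unit of each resource in a nonempty set $\mathcal I_o$ with $|\mathcal I_o|\le L$. Product $j$ has a fare $f_j>0$ and a mode set $\mathcal M_j$. The *fare ratio* is $\rho=\max_jf_j/\min_jf_j$.

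In each period $t\in\{1,\dots,\tau\}$, at most one product is requested. It is product $j$ with probability $p_{jt}$, independently of the other periods. The company either rejects the request or assigns it irrevocably to a mode in $\mathcal M_j$ with sufficient residual capacity.

A *request* is a pair $a=(j,t)$ with $p_a=p_{jt}>0$. An *option* is a pair $e=(a,o)$ with $o\in\mathcal M_j$, and we write $p_e=p_a$ and $f_e=f_j$.

**Definition 1.** *A design $\mathcal D$ is a set of options. Its width is the largest number of options that it contains for one request.*

Let $\mathbf 1_o$ be the incidence vector of $\mathcal I_o$. The value of a design is $V(\mathcal D)=V_1(c)$, where $V_{\tau+1}=0$ and

$$V_t(x)=V_{t+1}(x)+\sum_jp_{jt}\max_{o:\,((j,t),o)\in\mathcal D,\ \mathbf 1_o\le x}\big(f_j+V_{t+1}(x-\mathbf 1_o)-V_{t+1}(x)\big)_+ .$$

An empty maximum is zero. No policy restricted to $\mathcal D$, randomized or not, earns more than $V(\mathcal D)$. The value of the design with all options is $V^{\mathrm{DP}}$. We write $[n]=\{1,\dots,n\}$.

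When proving that good designs exist, we may assume unit capacities. Replace resource $i$ by $c_i$ unit copies and each mode by all choices of copies. This preserves $V^{\mathrm{DP}}$, and a design projects back without gaining width or losing value.

A standard rounding argument gives a baseline.

**Lemma 1.** *Some design of width at most one has value at least $V^{\mathrm{DP}}/(4L)$.*

*Proof.* Assume unit capacities, and let $x_e$ be the probability that an optimal policy sells option $e$. Each request independently keeps at most one option, namely $e$ with probability $x_e/(2Lp_e)$. Sell whenever possible. A given resource is demanded before a given period with probability at most $1/(2L)$. Hence $e$ is sold with probability at least $x_e/(4L)$. □

## 3. The Failure of Bounded Width

All resources in this section have unit capacity. Exponents written as $O(1)$ are absolute constants.

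### 3.1. Identifying a Label by Three Entries

We first construct $R$ colorings of a set of polynomial size, each of which is identified by many disjoint triples. Coloring by inner products with nearly orthogonal vectors follows Fischer *et al.* (2002), whose construction with pairs has superpolynomial size. To reach polynomial size, we use three random variables that can sum to different constants under different couplings. This phenomenon goes back to Simons (1977), and the dyadic coupling below appears in Puccetti *et al.* (2019).

**Lemma 2.** *For every $R\ge2$, there are an integer $n_1$ with $R\le n_1\le R^{O(1)}$, a set $S$ of at most $6n_1$ slots, and colorings $F_1,\dots,F_R:S\to\{0,\dots,15\}$ with the following property. Each label $g\in[R]$ has pairwise disjoint triples $T(g,1),\dots,T(g,n_1)\subseteq S$ such that $F_g$ and $F_{g'}$ differ somewhere on $T(g,y)$, for all $y$ and all $g'\ne g$.*

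*Proof.* Let $d=\lceil400\ln(R+1)\rceil$, and let $v_0$ be the all-ones vector. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_R\in\{-1,1\}^d$ such that any two of $v_0,\dots,v_R$ have an inner product of absolute value at most $d/10$. Put $u_g=(v_g+v_0)/2\in\{0,1\}^d$. Then

$$\frac{\langle v_g,u_g\rangle-\langle v_{g'},u_g\rangle}{d}\in[0.35,\,0.65]\qquad\forall g'\neq g.\tag{1}$$

For $a\in\{0,1,2,\dots\}^d$, write $\|a\|=\sum_i(a_i+1)$. The geometric law gives $a$ the probability $2^{-\|a\|}$. Draw $z$ from this law and, independently, $b$ uniformly from $\{0,1\}^d$. For a label $g$, define three vectors by

$$(a_i^1,a_i^2,a_i^3)=\begin{cases}(z_i,z_i,z_i)&\text{if }u_{gi}=0,\\(z_i+1,0,z_i)&\text{if }u_{gi}=1,\ b_i=1,\\(0,z_i+1,z_i)&\text{if }u_{gi}=1,\ b_i=0.\end{cases}$$

Each of $a^1,a^2,a^3$ has the geometric law, and

$$2^{a_i^1}+2^{a_i^2}-2\cdot2^{a_i^3}=u_{gi}.\tag{2}$$

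Form a list that contains every pair $(z,b)$ with $\|z\|\le4d$ exactly $2^{4d-\|z\|}$ times, which is $2^{5d}$ times its probability. Since $\mathbb E\|z\|=2d$, the length $n_1$ of the list lies between $2^{5d-1}$ and $2^{5d}$. For $k\in\{1,2,3\}$ and $\|a\|\le5d$, create $2^{5d-\|a\|}$ slots of kind $(k,a)$. This gives at most $3\cdot 2^{5d}\le6n_1$ slots.

Fix $g$. Every list entry satisfies $\|a^k\|\le5d$, and at most $2^{5d-\|a\|}$ entries have $a^k=a$. We can therefore give the $y$th entry its own slots of kinds $(1,a^1)$, $(2,a^2)$, and $(3,a^3)$. These form $T(g,y)$.

Let $\psi_g(a)$ be the fractional part of $d^{-1}\sum_iv_{gi}2^{a_i}$. Under $F_g$, a slot of kind $(k,a)$ has color $\lfloor16\psi_g(a)\rfloor$. By (2), each triple of $g$ satisfies

$$\psi_{g'}(a^1)+\psi_{g'}(a^2)-2\psi_{g'}(a^3)\equiv\langle v_{g'},u_g\rangle/d\pmod1$$

for every $g'$, including $g$. If $F_g$ and $F_{g'}$ agreed on the triple, the two left-hand sides would differ by less than $1/4$. For $g'\ne g$, this contradicts (1). □

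### 3.2. Forcing a Consensus

We need two tools. First, for $0<\delta<1$ and any $N$, there are $D=\lceil2/\delta^2\rceil$ permutations of $[N]$ with the following property: if $X,Y\subseteq[N]$ have at least $\delta N$ elements each, then some permutation maps an element of $X$ into $Y$. Indeed, random permutations fail with probability at most $4^Ne^{-\delta^2ND}<1$. We call the resulting bipartite multigraph a *$\delta$-expander*. Our use of expanders to make packings consistent follows Hazan *et al.* (2006).

Second, we use assignment testers, also known as probabilistically checkable proofs of proximity (Ben-Sasson *et al.*, 2006). We state the result of Dinur (2007) with its constant alphabet encoded in binary.

**Assignment tester theorem.** *There are absolute constants $k_0$ and $\kappa>0$ such that every satisfiable Boolean circuit of size $s\ge2$ has a list of $s^{O(1)}$ constraints with the following properties. Each constraint reads at most $k_0$ bits, which are input bits or auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. An assignment whose input part has relative Hamming distance $\Delta$ from the set of accepted inputs violates at least a fraction $\kappa\Delta$ of the constraints.*

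In the next lemma, the size of the bundles does not depend on the number of labels.

**Lemma 3.** *Let $0<\delta\le1/2$ and $R\ge2$. There is an integer $n_0$ with $R\le n_0\le R^{A(\delta)}$ such that, for every multiple $n$ of $n_0$, there are bundles $B(r,g)$, $r\in[n]$, $g\in[R]$, of at most $\delta^{-O(1)}$ resources each that satisfy:*

*(i) For each $g$, the bundles $B(1,g),\dots,B(n,g)$ are pairwise disjoint.*

*(ii) If some members $r$ of $[n]$ receive pairwise disjoint bundles $B(r,g_r)$, then all but at most $\delta n$ of them have the same label.*

*Proof.* Encode each coloring of Lemma 2 by $4|S|$ bits. Apply the assignment tester theorem to a circuit of size $R^{O(1)}$ that accepts exactly $F_1,\dots,F_R$. Let $\mathcal C$ be the list of constraints, and let $\sigma_g$ be a satisfying assignment that extends $F_g$.

Put $q=\lceil48(\kappa\delta)^{-1}\ln(2/\delta)\rceil$ and $n_0=n_1|\mathcal C|^q$. Index the members by $r=(y,w)$. Here $y\in[n_1]$, and $w$ runs through a list of length $n/n_1$ that contains each $q$-tuple of constraints equally often.

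We create *ports*, each attached to one bit. A member has its own port for each bit of each of its $q$ constraints. Each pair $(w,s)$ with $s\in S$ has four ports, attached to the bits of slot $s$. There are at most $kn$ ports, where $k=qk_0+24$.

Every port has a private resource. For each bit, take two copies of its set of ports, one for each value, and join them by a $\delta/(2k)$-expander. Every edge of this expander is a further resource.

Under label $g$, member $(y,w)$ uses its own ports and those of the pairs $(w,s)$ with $s\in T(g,y)$. For each of these ports, its bundle contains the private resource and the edges at the copy selected by $\sigma_g$. The bundles have the stated size. Part (i) holds because the triples of $g$ are disjoint and all ports of a bit select the same side.

In the situation of (ii), no port is used twice. For each bit, one side of the expander is used at less than a fraction $\delta/(2k)$ of its ports. Let $\sigma$ give the bit the other value. Call a member that receives a bundle *good* if $\sigma_{g_r}$ agrees with $\sigma$ on all ports that it uses. At most $\delta n/2$ receiving members are not good.

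Suppose that $\sigma$ violates at least a fraction $\kappa\delta/48$ of the constraints. Since $\sigma$ satisfies all $q$ constraints of a good member, at most $(1-\kappa\delta/48)^qn\le\delta n/2$ members are good, and (ii) follows.

Otherwise, the input part of $\sigma$ differs from some $F_g$ in at most $4|S|\delta/48\le\delta n_1/2$ slots. By Lemma 2, a good member with $g_r\ne g$ uses a pair $(w,s)$ in which $s$ is such a slot. There are at most $\delta n/2$ such pairs, and each is used at most once. □

### 3.3. Three Incompatible Stages

In the next construction, a first stage reveals random values and a second stage has to reproduce them. A third stage inspects the second at random places.

**Lemma 4.** *Let $0<\alpha,\theta\le1/2$ and $K\ge2$. There are integers $\ell$ and $\Lambda$ with $K\le\Lambda\le K^{A(\alpha,\theta)}$ such that the following holds whenever $\ell$ divides $N$ and $N\Lambda$ divides $N'$. There is a network with three successive stages of $N$, $N'$, and $N$ periods. Every period has a request, the second-stage products are deterministic, and every mode has at most $(\alpha\theta)^{-O(1)}$ resources. Moreover:*

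*(i) Some policy serves all requests.*

*(ii) If each second-stage period is restricted to $K$ modes, then any policy serves at least a fraction $\alpha$ of each of the three stages with probability at most $\theta$.*

*Proof.* Let $\delta=\alpha/8$, and let $\phi_1,\dots,\phi_D$ form a $\delta$-expander on $[N]$. Put

$$\zeta=\frac{\alpha\theta}{8D},\qquad Q=\Big\lceil\frac{2e}{\zeta}\Big\rceil,\qquad\ell=\Big\lceil\frac1\zeta\log_2\frac K{\delta\zeta}\Big\rceil,\qquad q=\Big\lceil\frac4\alpha\ln\frac4{\alpha\theta}\Big\rceil .$$

Let $\Lambda$ be the number $n_0$ of Lemma 3 for $\delta$ and $R=Q^{\ell D}$. It satisfies the stated bounds.

Split the second stage into $N$ equal *groups* $z\in[N]$, and combine the groups into *systems* of $\ell$ groups. Each system receives its own copy of the bundles of Lemma 3. We read a label $g$ as a table of values $g(z,i)\in[Q]$, indexed by the groups $z$ of the system and by $i\in[D]$.

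A *link* $\lambda=(v,i,i')\in[N]\times[D]^2$ joins the first-stage period $v$, the group $z=\phi_i^{-1}(v)$, and the third-stage period $w=\phi_{i'}^{-1}(v)$. It owns resources $(\lambda,\omega)$ and $(\lambda,r,\omega)$ for all $\omega\in[Q]$ and all members $r$ of $z$. The requests are as follows.

1. First-stage period $v$ draws $h_v\in[Q]$ uniformly. Its only mode takes $(\lambda,h_v)$ on each of its links.
2. A member $r$ of group $z$ has one mode for each label $g$. It takes $B(r,g)$ and, on each link $\lambda=(v,i,i')$ of $z$, the resource $(\lambda,r,g(z,i))$.
3. Third-stage period $w$ draws, for each of its links, $q$ uniform members of the link's group. A mode chooses a value $\omega_\lambda$ for each of these links. It takes $(\lambda,\omega)$ and $(\lambda,r,\omega)$ for all $\omega\ne\omega_\lambda$ and all drawn members $r$.

All draws are independent, and their outcome is the product requested in that period. The modes have the stated size. For (i), choose $g(z,i)=h_{\phi_i(z)}$ and $\omega_\lambda=h_v$.

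For (ii), call a label *popular* in a system if it is permitted for at least a fraction $\delta$ of the members. A system has at most $K/\delta$ popular labels, and they do not depend on $h$. After the second stage, Lemma 3(ii) gives each system a consensus label.

Call $v$ *lucky* if $h_v=g(z,i)$ for some $(z,i)$ with $\phi_i(z)=v$, where $g$ is the consensus label of the system of $z$ and is popular. Fix a system, a label $g$, and $i$. The number of its groups with $g(z,i)=h_{\phi_i(z)}$ is binomial with parameters $\ell$ and $1/Q$. It reaches $\zeta\ell$ with probability at most $(e/(\zeta Q))^{\zeta\ell}\le2^{-\zeta\ell}$. A union bound over the popular labels shows that the expected number of lucky periods is at most

$$DN\big(\zeta+(K/\delta)2^{-\zeta\ell}\big)\le2DN\zeta=\alpha\theta N/4 .$$

Hence, except with probability $\theta/2$, fewer than $\alpha N/2$ periods are lucky.

Fix a history of the first two stages in which this holds and a fraction $\alpha$ of both stages is served. Call a served member *regular* if it uses the consensus label of its system and this label is popular. At most $2\delta N'$ served members are not regular. Therefore, at least $\alpha N/2$ groups are *active*, meaning that at least a fraction $\alpha/4$ of their members is regular.

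By expansion, fewer than $\delta N$ first-stage periods have no link to an active group. So at least $\delta N$ of them are served, not lucky, and linked to an active group. By expansion again, all but fewer than $\delta N$ third-stage periods have a link $\lambda=(v,i,i')$ with such a period $v$ and an active group $z$.

On this link, $(\lambda,h_v)$ is taken, which forces $\omega_\lambda=h_v$. If a regular member is drawn, then $\omega_\lambda=g(z,i)\ne h_v$ is forced as well, and no mode is feasible. Such a third-stage period is thus served with probability at most $(1-\alpha/4)^q\le\alpha\theta/4$. By Markov's inequality, at least $\alpha N/2$ of them are served with probability at most $\theta/2$. □

### 3.4. The Lower Bound

**Theorem 1.** *For every integer $\nu\ge6$, there is an exponent $A(\nu)$ with the following property. For every $K\ge2$, there is an instance with unit capacities, $L\le\nu^{O(1)}$, and $\rho\le K^{A(\nu)}$ in which some policy serves all requests, but every design of width at most $K$ satisfies*

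$$V(\mathcal D)\le\frac5\nu\,V^{\mathrm{DP}}.$$

*Proof.* Take $\ell$ and $\Lambda$ from Lemma 4 with $\alpha=1/\nu$ and $\theta=\nu^{-6}$. The horizon consists of the stages $(u,s)\in[\nu]^2$ in lexicographic order. Stage $(u,s)$ has $N_s=\ell\Lambda^{s-1}$ periods, each with a request of fare $1/N_s$. Thus $\rho=\Lambda^{\nu-1}$.

For all $u<u'<u''$ and $s<s'$, place a copy of the network of Lemma 4 on the stages

$$(u,s),\quad(u',s'),\quad(u'',s).\tag{3}$$

There are at most $\nu^5$ copies, with disjoint resources and independent draws. The product in a period records the period and its draws in all copies. A mode is the union of one mode from each copy involving the period and one resource private to the period. Hence $L\le\nu^{O(1)}$. By Lemma 4(i), all requests can be served, so $V^{\mathrm{DP}}=\nu^2$.

Fix a design of width at most $K$ and a policy for it. Call a stage *dense* if at least a fraction $1/\nu$ of it is served. Consider one copy and condition on the draws in all other copies. Its second-stage products are then deterministic, so each of its second-stage periods is restricted to a fixed set of at most $K$ modes. By Lemma 4(ii), its three stages are all dense with probability at most $\nu^{-6}$. With probability at least $1-1/\nu$, therefore, no triple (3) consists of dense stages.

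In that event, at most $3\nu$ stages are dense. Otherwise, delete the first and the last dense stage for each $s$. More than $\nu$ remain, so two of them have the form $(u',s)$ and $(u',s')$ with $s<s'$. The two deleted stages with second index $s$ form a triple (3) with $(u',s')$, a contradiction.

The expected revenue is consequently at most $3\nu+\nu^2/\nu+\nu^2/\nu=5\nu$. □

The loss disappears in hindsight. Keep one fixed label in each system and all third-stage choices. The width of this design is bounded in terms of $\nu$ alone. A company that knows all requests in advance can reject the members that will be drawn for inspection and serve everyone else. It loses at most $\nu^5D^2q/\Lambda$, which tends to zero as $K$ grows.

## 4. Sufficient Width under a Bounded Fare Ratio

In Sections 4.1–4.4, there are $m$ resources of unit capacity and all fares are at most one. We delete duplicate modes, so an option is determined by its request and its resources. The *size* of a design is $\|\mathcal D\|=\sum_{e\in\mathcal D}p_e$. The letter $C$ denotes constants that depend only on $L$, and $\eta>0$ is sufficiently small in terms of $L$.

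We fix a design with $\|\mathcal D\|\le m\exp(1/\eta)$ and shrink it to size $\eta^{-C}m$ at a loss of $C\eta m$. The new policy simulates an optimal one and reuses the capacity that the simulation consumes.

### 4.1. A Stable Simulation

Let $P$ be the law of the demand sequence $J=(J_1,\dots,J_\tau)$, and fix a deterministic optimal policy for $\mathcal D$. We run this policy on a simulated sequence $J'$. Let $M$ be the set of options that it sells, so $|M|\le m$, and put $x_e=\Pr(e\in M)$. A simulated sale in period $t$ is a *phantom* if $J'_t\ne J_t$.

We write $H$ for Shannon entropy and $\operatorname{Ent}U=\mathbb E[U\ln(U/\mathbb EU)]$. The next lemma combines the idea of removing correlations by conditioning (Montanari, 2008; Raghavendra and Tan, 2012) with the sequential coupling of Marton (1996).

**Lemma 5.** *The sequence $J'$ can be generated online from $J$ so that $\sum_ef_ex_e\ge V(\mathcal D)-3\eta m$, the expected number of phantoms is at most $C\eta m$, and*

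$$\sum_e\operatorname{Ent}\Pr(e\in M\mid Y)\le\eta^{-4}H(Y)\tag{4}$$

*for every finite-valued random variable $Y$ jointly distributed with $J'$.*

*Proof.* Among all laws $Q$ for $J'$ on the support of $P$, choose a maximizer of the continuous function

$$\Psi(Q)=\sum_ef_ex_e+\eta^2\sum_ex_e\ln\frac{x_e}{p_e}-\eta^{-2}\,\mathrm{KL}(Q\|P).$$

Condition on $Y$ and average. The first sum is unchanged, and the second increases by the left side of (4). The divergence increases by the mutual information of $Y$ and $J'$, which is at most $H(Y)$. Maximality gives (4).

By the log-sum inequality and the bound on $\|\mathcal D\|$, the second sum is at least $-2m/\eta$. It is also at most $m+\mathrm{KL}(Q\|P)$. To see this, let $x(a)$ be the probability of a simulated sale to request $a$, and let $q_a\ge x(a)$ be its arrival probability under $Q$. Its options contribute at most

$$x(a)\ln\frac{x(a)}{p_a}\le x(a)+\Big(q_a\ln\frac{q_a}{p_a}-q_a+p_a\Big).$$

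The terms in parentheses sum to at most $\mathrm{KL}(Q\|P)$ because $P$ is a product law. Now $\Psi(Q)\ge\Psi(P)$ yields the revenue bound and $\mathrm{KL}(Q\|P)\le C\eta^2m$.

Let $Q_t$ be the conditional law of $J'_t$ given the simulated past. After observing $J_t$, sample $J'_t$ according to a maximal coupling of $P_t$ and $Q_t$. Given $J'$, the two differ with probability $d_t=(1-P_t(J'_t)/Q_t(J'_t))_+$. The inequality $(1-s)_+^2\le2(s-1-\ln s)$ and the chain rule give $\mathbb E\sum_td_t^2\le2\,\mathrm{KL}(Q\|P)$. By Cauchy–Schwarz, the expected number of phantoms is at most $\sqrt{2m\,\mathrm{KL}(Q\|P)}\le C\eta m$. □

If $x(a)>2p_a$, at least half of the expected simulated sales to $a$ are phantoms. We delete the options of such requests from $M$ and from $x$, which costs $C\eta m$ and preserves (4). Options with $x_e=0$ are ignored.

### 4.2. Classes and Tokens

We decompose options into strongly linked parts, in the spirit of Kahn and Kayll (1997) and of the crucial edges of Behnezhad *et al.* (2020).

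Call requests and resources *nodes*, and put $p_i=1$ for resources. An option is a set of at most $L+1$ nodes. Let $x(u)$ and $x(u,v)$ be the sums of $x_e$ over the options containing the indicated nodes. Then $x(u)\le2p_u$.

Two nodes are *$\delta$-adjacent* if $x(u,v)\ge\delta p_up_v$. The values $p_v$ of the neighbors of a node sum to at most $2L/\delta$. Growing a connected set one node at a time gives

$$\sum_{S\ni u}\ \prod_{v\in S}p_v\le C\delta^{-L}p_u,\tag{5}$$

where $S$ ranges over the $\delta$-connected sets of at most $L+1$ nodes.

Put $\delta_0=\eta$ and, for $\ell=0,\dots,L$,

$$\beta_\ell=\eta\delta_\ell^L,\qquad\gamma_\ell=\beta_\ell^{2L+8},\qquad\delta_{\ell+1}=\gamma_\ell^{2L+2}.$$

The components of an option can only merge as the threshold falls. Hence they coincide at $\delta_\ell$ and $\delta_{\ell+1}$ for some $\ell\le L$. The least such $\ell$ is the *level* of the option. The option is *tight* if it has one component at its level, and *loose* otherwise. By (5), the tight options have total size at most $C\delta_L^{-L}m$.

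Fix a level $\ell$, and abbreviate $\beta=\beta_\ell$, $\gamma=\gamma_\ell$, and $\delta=\delta_{\ell+1}$. Its loose options satisfy $x_e\le\delta p_e$. We arrange them in *classes* of two kinds.

- For each node set containing a request, the options having this set as a component form a *core*.
- For each set of resources, list chronologically the options having this set as a component. Cut the list into *blocks*, closing a block as soon as its $x$-mass reaches $\beta$.

Empty classes are omitted. An option lies in one core and in at least one and at most $L$ blocks. Let $x(b)$ be the mass of class $b$. Put $p_b=p_a$ for a core with request $a$, and $p_b=1$ for a block. By (5), there are at most $Cm/\beta$ blocks. Nodes in different components of an option are not $\delta$-adjacent, so

$$x(b\cap c)\le\delta p_bp_c\qquad\forall b\ne c.\tag{6}$$

Each class has a variable $Z_b\in\{0,1\}$. If $Z_b=1$, we say that there is a *token* on the node set of $b$.

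1. For a core with $x(b)\ge\beta p_b$, let $Z_b=1$ if $M$ contains an option of $b$.
2. For a block other than the first of its list, let $Z_b=1$ if $M$ contains an option of the preceding block.
3. For a first block, let $Z_b=1$ independently with probability $\beta$.
4. Each request independently draws at most one of its remaining cores, over all levels. A core of level $\ell$ is drawn with probability $\beta_\ell$, which is possible by (5). Let $Z_b=1$ if $b$ is drawn and its request arrives in $J$.

Tokens from rules 1 and 2 are *inherited*, and the others are *drawn*. The value $Z_b$ is known by the period of every option in $b$.

Put $\mu_b=\mathbb EZ_b$ and $W_b=Z_b/\mu_b$. Then $\mu_b\ge\beta p_b$. Moreover, $x(b)\le\mu_b$ for cores and $x(b)\le(1+\delta/\beta)\mu_b$ for blocks. Finally,

$$\sum_b\operatorname{Ent}\mathbb E[Z_b\mid Y]\le C\beta^{-4}H(Y).\tag{7}$$

For rules 1 and 2, this follows from (4) and the subadditivity of $\operatorname{Ent}$, because $Z_b$ is a sum of indicators of mutually exclusive sales. For rules 3 and 4, the coins of the first blocks and the outcomes of the periods are independent variables. Their mutual informations with $Y$ sum to at most $H(Y)$, and they dominate the corresponding terms of (7).

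### 4.3. An Almost Feasible Fractional Assignment

Put $B=\beta^{-L}$. Call a core *faint* if $x(b)<\gamma p_b$, and call all other classes *plain*. The values $p_b$ of the plain classes sum to at most $Cm/\gamma$. The next lemma lets us replace $W_b$ by its mean.

**Lemma 6.** *Let each plain class carry a random mark with at most four values, arbitrarily dependent on the tokens. For $e\in b$, let $F_{eb}\in[0,B]$ be a fixed function of the marks of the plain classes $c\neq b$ that contain $e$. Put $G_b=\sum_{e\in b}x_eF_{eb}/x(b)$. For $\varphi(s)=s$ and for $\varphi(s)=(s-1)_+$,*

$$\Big|\mathbb E\sum_bx(b)(W_b-1)\varphi(G_b)\Big|\le C\eta m .$$

*Proof.* Pinsker's inequality states that $\mathbb E|U-\mathbb EU|\le\sqrt{2\,\mathbb EU\operatorname{Ent}U}$ for $U\ge0$. With (7) and Cauchy–Schwarz, it gives

$$\Big|\mathbb E\sum_{b\in\mathcal B}x(b)(W_b-1)h_b(Y)\Big|\le CB\beta^{-2}\Big(H(Y)\sum_{b\in\mathcal B}\frac{x(b)^2}{\mu_b}\Big)^{1/2}\tag{8}$$

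for any family $\mathcal B$ of classes and any functions $h_b$ with values in $[0,B]$.

For the faint cores, let $Y$ list the marks of all blocks. Then $H(Y)\le Cm/\beta$ and $\sum x(b)^2/\mu_b\le\gamma m/\beta$. Their contribution is at most $CB\beta^{-3}\gamma^{1/2}m=C\beta m$.

For the plain classes, we estimate $G_b$ from a few marks. Sample each plain class $c$ with probability $\gamma^2p_c$, independently of everything else. Keep the term of $e$ in $G_b$ only if all its other plain classes are sampled, and divide it by the probability of this event. Call the result $\hat G_b$.

Given the marks, $\hat G_b$ is unbiased. Two of its terms are uncorrelated unless their options share a plain class other than $b$. They share at most $L$ such classes, of which at most one is a core. By (6),

$$x(b)^2\operatorname{Var}\hat G_b\le B^2\gamma^{-2L}\sum_{e\in b}x_e\sum_{c\ni e,\,c\ne b}\frac{x(b\cap c)}{p_c}\le LB^2\gamma^{-2L}\delta\,p_b\,x(b).$$

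Truncating $\hat G_b$ at $B$ only reduces its error. Since $\mathbb EW_b=1$ and $\varphi$ is 1-Lipschitz, replacing $G_b$ by the truncated estimate changes the expected sum over the plain classes by at most

$$CB\gamma^{-L}\delta^{1/2}\sum_{b\text{ plain}}\sqrt{p_b\,x(b)}\le CB\gamma^{-L-1/2}\delta^{1/2}m\le C\beta m.$$

For each fixed sample, apply (8) with $Y$ listing the sampled marks. The average of $H(Y)$ over samples is at most $C\gamma m$, and $\sum_bx(b)^2/\mu_b\le Cm$. By Jensen's inequality, the remaining sum is at most $CB\beta^{-2}\gamma^{1/2}m\le C\beta m$ in absolute value. □

Define $y_e=x_e\prod_{b\ni e}W_b$ and $y(b)=\sum_{e\in b}y_e$. An option has positive weight only if all its classes have tokens.

**Lemma 7.** *We have $\big|\mathbb E\sum_ef_e(y_e-x_e)\big|\le C\eta m$, also if all fares are replaced by one. Moreover, $\mathbb E\sum_b(y(b)-1)_+\le C\eta m$.*

*Proof.* Order the classes of each option with the core first. For any subset $T$ of them,

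$$\prod_{c\in T}W_c-1=\sum_{c\in T}(W_c-1)\prod_{c'\in T\text{ after }c}W_{c'}.\tag{9}$$

The trailing products involve only blocks, for which $W_{c'}\le1/\beta$. Lemma 6 with the marks $Z_c$ proves the first claim.

For a block $b$, let $g_b$ indicate that $y(b)>1$. Then

$$(y(b)-1)_+\le\frac\delta\beta+\sum_{e\in b}x_e\,g_bW_b\Big(\prod_{c\ni e,\,c\ne b}W_c-1\Big).$$

Sum over the blocks and expand by (9). The coefficient of $x_e(W_c-1)$ lies in $[0,LB]$ and depends only on the marks $(Z_b,g_b)$ of the other blocks containing $e$. After division by $L$, Lemma 6 applies. The blocks therefore contribute at most $C\eta m$.

For a core $b$, let $G_b=x(b)^{-1}\sum_{e\in b}x_e\prod_{c\ni e,\,c\ne b}W_c\le B$, so that $y(b)=x(b)W_bG_b$. A faint core has $y(b)\le\gamma B/\beta\le1$. For a plain core, $x(b)W_b\le1$ implies

$$(y(b)-1)_+\le x(b)W_b(G_b-1)_+ .$$

By Lemma 6, we may replace $W_b$ by one in the expected sum over the plain cores, with an error of $C\eta m$. Mark each plain core by the indicator $g_b$ of $G_b>1$. What remains is

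$$\mathbb E\sum_{b\text{ plain core}}\ \sum_{e\in b}x_e\,g_b\Big(\prod_{c\ni e,\,c\ne b}W_c-1\Big),$$

which is at most $C\eta m$ by (9) and Lemma 6. □

### 4.4. Sampling and Rounding

The following lemma adapts the martingale rounding of Blikstad *et al.* (2024) to hypergraphs. We write $z(b)$ and $z(b,c)$ for the total weight of the edges containing the indicated vertices.

**Lemma 8.** *Let edges with at least two and at most $r$ vertices arrive one at a time, with fixed weights $z_e\ge0$ that are revealed on arrival. For sufficiently small $\eta$, a randomized online rule selects disjoint edges such that*

$$\sum_e\big(z_e-\Pr(e\text{ selected})\big)_+\le C_r\eta\sum_ez_e+\sum_b(z(b)-1)_++\eta^{-4r-3}\sum_{b\ne c}z(b,c)^2 .$$

*Proof.* See Appendix A. □

**Lemma 9.** *There is $A=A(L)$ such that, for sufficiently small $\eta$, every design with $\|\mathcal D\|\le m\exp(1/\eta)$ contains a design $\mathcal D'$ with $\|\mathcal D'\|\le\eta^{-A}m$ and $V(\mathcal D')\ge V(\mathcal D)-A\eta m$.*

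*Proof.* *The design.* Keep all tight options. Keep each loose option independently with probability $s_e=x_e/(\delta p_e)$, where $\delta$ belongs to its level. The expected size is at most $Cm/\delta_{L+1}$, and $\delta_{L+1}$ is a fixed power of $\eta$.

*The weights.* Fix a level. Put $z_e=y_e/s_e$ if $e$ is kept and its request arrives in $J$, and $z_e=0$ otherwise. Then $z_e\le\sigma:=\delta\beta^{-L-1}$.

A core that has a token although its request does not arrive stems from a phantom. Its weight is $y(b)\le1+(y(b)-1)_+$. Lemmas 5 and 7 therefore give

$$\mathbb E\sum_ef_ez_e\ge\sum_ef_ex_e-C\eta m,\qquad\mathbb E\sum_ez_e\le Cm,$$

where the sums run over the loose options of the level.

Given everything except the choice of the kept options, $z(b)$ has a mean $\bar z\le y(b)$ and a variance of at most $\sigma\bar z$. If $\bar z\le1/2$, use $(z(b)-1)_+\le(z(b)-\bar z)^2$. Otherwise, use $(z(b)-1)_+\le(\bar z-1)_++|z(b)-\bar z|$. In both cases, the conditional expectation is at most $(y(b)-1)_++2\sqrt\sigma\,y(b)$. Thus $\mathbb E\sum_b(z(b)-1)_+\le C\eta m$.

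For $b\ne c$, let $X$ count the kept options in $b\cap c$ whose request arrives. Then $z(b,c)\le\sigma X$ and $\mathbb EX=x(b\cap c)/\delta\le1$. The options of one request $a$ in $b\cap c$ have $\sum s_e\le1$, because they share a resource that is not $\delta$-adjacent to $a$. Different requests are independent or mutually exclusive. Hence $\mathbb EX^2\le2\,\mathbb EX+(\mathbb EX)^2\le3\,\mathbb EX$, and

$$\mathbb E\sum_{b\ne c}z(b,c)^2\le C\sigma^2m/\delta=C\delta\beta^{-2L-2}m\le C\eta^{4L+8}m .$$

*The policy.* Run the rule of Lemma 8 for each level, with the classes as vertices and $r=L+1$. The weights are known in time and do not depend on the coins of this rule. Propose every selected option, and every tight option of $M$ that is not a phantom. By the estimates above, the proposals have an expected total fare of at least $V(\mathcal D)-C\eta m$. Sell a proposal if it shares no node with an earlier sale.

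*Conflicts.* Regard a tight option of $M$ as one inherited token. A proposal is then the union of its tokens, and each token serves at most one proposal. Inherited tokens are pairwise disjoint because they are distinct components of options in $M$.

By (5), the expected number of drawn tokens containing a resource is at most $\sum_\ell C\beta_\ell\delta_\ell^{-L}m\le C\eta m$. Each meets at most $L+1$ inherited tokens. A drawn token consisting only of a request $a$ meets no other drawn token. It meets an inherited one only if $M$ serves $a$, and both occur with probability at most $x(a)\sum_\ell\beta_\ell$. The expected number of tokens that meet another token is thus at most $C\eta m$. This also bounds the expected number of unsold proposals.

We have shown that $\mathbb EV(\mathcal D')\ge V(\mathcal D)-C\eta m$. The size and the loss are nonnegative, so by Markov's inequality some outcome has both at most three times their means. □

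### 4.5. The Upper Bound

**Theorem 2.** *For every $L$, there is $C(L)$ such that, for all $0<\varepsilon<1$, every instance with at most $L$ resources per mode and fare ratio $\rho$ has a design of width at most $(2\rho/\varepsilon)^{C(L)}$ with $V(\mathcal D)\ge(1-\varepsilon)V^{\mathrm{DP}}$.*

*Proof.* We first remove the size hypothesis of Lemma 9. Put $\eta_k=2^{-k}\eta$. If $\eta\le\eta_0(L)$, then $\eta_{k+1}^{-A}\le\exp(1/\eta_k)$ for all $k\ge0$. Start with $k$ so large that the full design satisfies the hypothesis, and apply the lemma with $\eta_k,\eta_{k-1},\dots,\eta$ in turn. This gives a design with

$$\|\mathcal D\|\le\eta^{-A}m,\qquad V(\mathcal D)\ge V^{\mathrm{DP}}-2A\eta m.\tag{10}$$

Next, we make $m$ comparable to the number of sales by merging resources at random, as in Assadi *et al.* (2016). Assume unit capacities and fares in $[1/\rho,1]$. Let $S$ be the number of sales of an optimal policy, and put $s=\mathbb ES\le\rho V^{\mathrm{DP}}$. The case $s=0$ is trivial.

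We may assume that $s\ge1$ and $\mathbb ES^2\le2s^2$. Indeed, both hold for a concatenation of sufficiently many independent copies of the instance. Values of designs add over the copies, so a design as claimed for the concatenation yields one for some copy.

Put $\varepsilon'=\varepsilon/(3\rho)$ and $m=\lceil L^2s/\varepsilon'\rceil$. Map the resources independently and uniformly to $m$ new unit resources, and let each mode use the images of its resources. The original policy, skipping infeasible sales, loses at most one sale per colliding pair of used resources. The expected loss is at most $L^2\mathbb ES^2/(2m)\le\varepsilon's$. Fix a map that achieves this bound. Every policy for the merged instance is feasible in the original one.

Apply (10) to the merged instance with $\eta=\min\{\eta_0(L),\,\varepsilon'^2/(4AL^2)\}$. This loses at most $\varepsilon's$. Finally, delete the options of all requests that have more than $\eta^{-A-1}$ of them. By (10), these requests have a total arrival probability of at most $\eta m\le\varepsilon's$. The total loss is at most $3\varepsilon's\le\varepsilon V^{\mathrm{DP}}$, and the width is at most $\eta^{-A-1}\le(2\rho/\varepsilon)^{C(L)}$. □

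## 5. Comparison of the Bounds

Let $\Phi(L,K)$ be the infimum of $\max_{\mathcal D}V(\mathcal D)/V^{\mathrm{DP}}$ over all instances with at most $L$ resources per mode and $V^{\mathrm{DP}}>0$, where $\mathcal D$ has width at most $K$. Lemma 1 and Theorem 1 give the first conclusion.

**Corollary 1.** *There are absolute constants $c,C>0$ such that $1/(4L)\le\Phi(L,K)\le CL^{-c}$ for all $L\ge1$ and $K\ge1$.*

Let $K^*(L,\varepsilon,\rho)$ be the least width that retains a fraction $1-\varepsilon$ in all such instances with fare ratio at most $\rho$.

**Corollary 2.** *There is an absolute constant $C$ with the following property. If $0<\varepsilon<1$ and $L\ge(2/(1-\varepsilon))^C$, then there are $c_1,c_2>0$, depending only on $\varepsilon$ and $L$, such that*

$$\rho^{c_1}\le K^*(L,\varepsilon,\rho)\le\rho^{c_2}$$

*for all sufficiently large $\rho$.*

*Proof.* For the lower bound, apply Theorem 1 with $\nu=\lfloor5/(1-\varepsilon)\rfloor+1$ and $K=\lfloor\rho^{1/A(\nu)}\rfloor$. The upper bound follows from Theorem 2. □

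## 6. Conclusion

When requests must be decided and assigned on arrival, no bounded number of preselected modes is near-optimal in general. For sufficiently large fixed bundle size, the number needed in the worst case grows polynomially with the fare ratio. It does not grow with the number of resources, the capacities, or the horizon.

Three questions remain open. Our lower bound needs large bundles, so it does not decide whether the fare ratio matters for single-resource modes. The exponent $c$ in Corollary 1 is not optimized, and we do not know whether it can be taken equal to one. Finally, the proof of Theorem 2 starts from an optimal policy and gives no efficient method for selecting the modes.

## References

Ahmadian, S., Cohen, E., and Roghani, M. (2026a). Stochastic matching via local sparsification. arXiv:2605.14195.

Ahmadian, S., Cohen, E., and Roghani, M. (2026b). Locally sparsified, globally near-optimal: Matching under independent vertex arrivals. arXiv:2609.27161.

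Asadpour, A., Wang, X., and Zhang, J. (2020). Online resource allocation with limited flexibility. *Management Science*, **66**(2), 642–666.

Assadi, S., Khanna, S., and Li, Y. (2016). The stochastic matching problem with (very) few queries. In *Proceedings of EC*.

Azarmehr, A., Behnezhad, S., Ghafari, A., and Rubinfeld, R. (2025). Stochastic matching via in-n-out local computation algorithms. In *Proceedings of STOC*. arXiv:2411.08805.

Behnezhad, S. (2026). Stochastic matching with polynomial degree. arXiv:2611.03367.

Behnezhad, S. and Derakhshan, M. (2020). Stochastic weighted matching: $(1-\varepsilon)$ approximation. In *Proceedings of FOCS*.

Behnezhad, S., Derakhshan, M., and Hajiaghayi, M. (2020). Stochastic matching with few queries: $(1-\varepsilon)$ approximation. In *Proceedings of STOC*.

Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., and Vadhan, S. (2006). Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*, **36**(4), 889–974.

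Blikstad, J., Svensson, O., Vintan, R., and Wajc, D. (2024). Online edge coloring is (nearly) as easy as offline. In *Proceedings of STOC*.

Chen, X., Zhang, J., and Zhou, Y. (2015). Optimal sparse designs for process flexibility via probabilistic expanders. *Operations Research*, **63**(5), 1159–1176.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, **54**(3), Article 12.

Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R., and Samorodnitsky, A. (2002). Monotonicity testing over general poset domains. In *Proceedings of STOC*.

Gallego, G. and Phillips, R. (2004). Revenue management of flexible products. *Manufacturing & Service Operations Management*, **6**(4), 321–337.

Gallego, G., Iyengar, G., Phillips, R., and Dubey, A. (2004). Managing flexible products on a network. Technical report, Columbia University.

Gönsch, J. and Steinhardt, C. (2013). Using dynamic programming decomposition for revenue management with opaque products. *Business Research*, **6**(1), 94–115.

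Hazan, E., Safra, S., and Schwartz, O. (2006). On the complexity of approximating $k$-set packing. *Computational Complexity*, **15**(1), 20–39.

Jordan, W. C. and Graves, S. C. (1995). Principles on the benefits of manufacturing process flexibility. *Management Science*, **41**(4), 577–594.

Kahn, J. and Kayll, P. M. (1997). Fractional v. integral covers in hypergraphs of bounded edge size. *Journal of Combinatorial Theory, Series A*, **78**(2), 199–235.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, **6**(3), 556–571.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, **19**(4), 385–403.

Puccetti, G., Rigo, P., Wang, B., and Wang, R. (2019). Centers of probability measures without the mean. *Journal of Theoretical Probability*, **32**, 1482–1501.

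Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*.

Sayah, D. (2015). Approximate linear programming in network revenue management with multiple modes. Discussion Paper 1518, Johannes Gutenberg University Mainz.

Simons, G. (1977). An unexpected expectation. *Annals of Probability*, **5**(1), 157–158.

Zhu, W. and Topaloglu, H. (2024). Performance guarantees for network revenue management with flexible products. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2022.0583.

## Appendix

### A. Proof of Lemma 8

Constants $C$ here depend only on $r$. Put $\theta=\eta^{4r+3}$.

When $e$ arrives, lower its weight to the largest value $z'_e\le z_e$ that keeps $z'(b)\le1$ and $z'(b,c)\le\theta$ for all $b\ne c$. Charge each reduction to a constraint that is binding. The total reduction is at most

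$$\sum_b(z(b)-1)_++\sum_{b\ne c}(z(b,c)-\theta)_+\le\sum_b(z(b)-1)_++\theta^{-1}\sum_{b\ne c}z(b,c)^2.$$

Put $w_e=(1-2\eta)z'_e$. It suffices to select $e$ with probability at least $(1-C\eta)w_e$.

Each vertex has a number $U_b$, initially one, and is *frozen* once $U_b>1/\eta$. Write $U_S=\prod_{b\in S}U_b$. Select $e$ with probability $\pi_e=w_eU_e$ if it has no frozen vertex, and put $\pi_e=0$ otherwise. If $e$ is selected, set $U_b=0$ for $b\in e$. If not, divide these numbers by $1-\pi_e$. We have $\pi_e\le\theta\eta^{-r}\le1/2$, so $U_b\le2/\eta$ throughout. The selected edges are disjoint.

Let $|S|\le2r$. An edge that meets $S$ in $k\ge1$ vertices multiplies the conditional expectation of $U_S$ by $(1-\pi_e)^{1-k}$. The edges with $k\ge2$ have total weight at most $C\theta$. Over any interval, the conditional expectation of $U_S$ therefore does not decrease, and it increases by at most $C\theta\eta^{-r-|S|}$.

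Let $U_S(e)$ denote the value just before $e$ arrives, and put

$$T_b=\sum_{e\ni b}w_eU_{e\setminus b}(e).$$

Then $\mathbb ET_b\ge w(b)$. If $e$ precedes $e'$ and they meet only in $b$, conditioning on the history before $e$ gives

$$\mathbb E\big[U_{e\setminus b}(e)\,U_{e'\setminus b}(e')\big]\le\mathbb EU_{(e\cup e')\setminus b}(e)+C\theta\eta^{-3r}\le1+C\theta\eta^{-3r}.$$

The other pairs of edges at $b$, including $e=e'$, satisfy $\sum w_ew_{e'}\le r\theta$. It follows that $\mathbb E(T_b-w(b))^2\le\mathbb ET_b^2-w(b)^2\le C\theta\eta^{-3r}$.

While $U_b>0$, an unselected edge $e\ni b$ lowers $1/U_b$ by at most $w_eU_{e\setminus b}(e)$. Hence $b$ freezes only if $T_b>1-\eta\ge w(b)+\eta$. By Chebyshev's inequality, this has probability at most $C\theta\eta^{-3r-2}$. Since $\mathbb EU_e(e)\ge1$, we conclude that

$$\Pr(e\text{ selected})=\mathbb E\pi_e\ge w_e\big(1-(2/\eta)^r\,C\theta\eta^{-3r-2}\big)\ge(1-C\eta)w_e.\qquad□$$
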